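\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof that Weak AI Safety Regulation Can Backfire}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safety requirement on the firm that deploys an AI model also changes the incentives of the firm that builds it. Laufer, Kleinberg and Heidari study this effect in a game where a generalist and then a domain specialist invest in performance and safety, pay quadratic costs, and share a linear revenue. Their main theorem concerns games with strictly convex costs in which both players invest in both attributes when unregulated. It says that a floor on the specialist, set slightly below the unregulated safety level, makes the product less safe. We give a short, self-contained proof that does not solve the regulated game or compute a best response in it. The proof completes a square and takes one derivative. It applies to every equilibrium and gives an explicit interval of backfiring floors. Under the same hypothesis, the same two steps show that suitable floors on both players benefit both. This proves the authors' mutualism theorem without its additional bound on cost complementarity.
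\end{abstract}

\section{Introduction}

AI products are often built in two stages: one firm trains a general-purpose model, and another adapts it to a domain. Suppose a regulator requires the finished product to meet a safety standard that it would have met anyway. Can such a rule do harm?

Laufer, Kleinberg and Heidari \cite{LKH} show that it can. In their game a generalist $G$ and a specialist $D$ invest one after the other, at quadratic cost, and split a linear revenue. They assume a bound on the interaction between the costs of performance and safety, stated as \eqref{eq:H} below. It makes costs strictly convex and all unregulated investments positive. Under this bound, a weak floor on $D$ lowers equilibrium safety. Their proof runs through five lemmas and draws on lists of candidate strategies, derived from eight complementary-slackness cases for $D$ and sixteen for $G$. It ends by substituting explicit strategies into $G$'s utility and expanding. We replace this with two observations.

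\textbf{First observation: Each player aims at a fixed target.} Describe a strategy by what the player \emph{adds} to the technology. After completing the square, each utility is a constant, minus the squared distance from the player's investment to a fixed target, plus a share of the revenue created by the other player. Without regulation both players hit their targets. Missing one's target by order $\epsilon$ costs only order $\epsilon^2$.

\textbf{Second observation: Forced safety raises revenue.} A specialist who is pushed into extra safety may economize on performance, so the effect on revenue is not obvious. However, a safety floor never forbids adding performance. At a best response, then, adding performance cannot help. This one inequality, together with \eqref{eq:H}, shows that $\epsilon$ units of forced safety raise the revenue $D$ creates by at least a constant times $\epsilon$. We do not need to know which constraints are active.

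Backfiring follows quickly. If the floor lies $\epsilon$ below unregulated safety, $G$ can withhold $2\epsilon$ of safety, gaining order $\epsilon$ and losing order $\epsilon^2$. So in equilibrium $G$ earns more than without regulation. That requires $D$ to miss its target, and $D$ does so only when safety sits exactly on the floor.

\section{Related work}

\textbf{The AI regulation game.} The model and both phenomena are due to Laufer, Kleinberg and Heidari \cite{LKH}, who build on their fine-tuning games \cite{FT}. The first version of their paper \cite{LKH1} proves the one-attribute case by solving for both players' strategies. We keep two ideas from their backfiring proof: the trial cut of $2\epsilon$, and the fact that $G$ can profit only if $D$ complies minimally. Our contribution is to replace the solution of the regulated game and the utility expansion by the identities \eqref{eq:sq} and Lemma~\ref{lem:rev}. No result of theirs is used. Numbering and comparisons refer to the arXiv version \cite{LKH}; we have not seen the text of the later journal version.

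\textbf{Free riding and minimum standards.} Varian \cite{Varian} shows that sequential play can reduce the private provision of a public good. Garella \cite{Garella} shows, in a duopoly, that a quality standard below every quality on the market can weaken the incentive to invest. Tsoy \cite{Tsoy} studies an AI supply chain with different costs, downstream competition and bargaining, and finds no backfiring there.

\textbf{First- and second-order effects.} That a small departure from an optimum has a second-order private cost, while its effect on others can be first-order, is the familiar envelope argument; see Akerlof and Yellen \cite{AY}. A comparison of $\epsilon$ with $\epsilon^2$ also appears in the mutualism proof of \cite{LKH}.

\section{A Model of Sequential Investment in Safety}

We restate the quadratic-cost game of \cite{LKH} in terms of increments.

\textbf{Technology.} A vector $z=(z_\alpha,z_\beta)$ records performance and safety, and $e=(0,1)$ is one unit of safety. The generalist invests $x\in\mathbb{R}^2_{\ge0}$ and the specialist adds $y\in\mathbb{R}^2_{\ge0}$. In the notation of \cite{LKH}, $\gamma_0=x$ and $\gamma_1=x+y$. Safety is $\beta_0=x_\beta$ after the first stage and $\beta_1=x_\beta+y_\beta$ after the second.

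\textbf{Costs and revenue.} Index $G$ by $p=0$ and $D$ by $p=1$. Player $p$ pays $Q_p(z)=z^TC_pz$ to invest $z$, where
\[
C_p=\begin{bmatrix}c_{p,\alpha\alpha}&c_{p,\alpha\beta}\\ c_{p,\alpha\beta}&c_{p,\beta\beta}\end{bmatrix},
\qquad c_{p,\alpha\alpha},\,c_{p,\beta\beta}\ge0,
\qquad c_{p,\alpha\beta}>-\sqrt{c_{p,\alpha\alpha}c_{p,\beta\beta}}.
\]
The utilities are
\[
U_G=\delta\,r^T(x+y)-Q_0(x),\qquad U_D=(1-\delta)\,r^T(x+y)-Q_1(y).
\]
As in the analysis of \cite{LKH}, both attributes earn revenue and both players have a share of it: $r_\alpha,r_\beta>0$ and $0<\delta<1$.

\textbf{Order of play.} Floors $\theta_G,\theta_D\ge0$ are announced. Then $G$ abstains or picks $x$ with $\beta_0\ge\theta_G$. Having seen $x$, $D$ abstains or picks $y$ with $\beta_1\ge\theta_D$. Any abstention gives both players utility $0$. By an \emph{equilibrium} we mean a subgame perfect equilibrium in pure strategies.

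\textbf{Backfiring.} A superscript $A$ marks equilibrium values in the unregulated game, where $\theta_G=\theta_D=0$. A regulation \emph{backfires} if it leads to $\beta_1<\beta_1^A$.

\textbf{The interaction bound.} All of our results for this game assume the hypothesis of \cite[Theorem~6.1]{LKH}:
\begin{equation}\label{eq:H}
c_{p,\alpha\beta}<\min\left(\sqrt{c_{p,\alpha\alpha}c_{p,\beta\beta}},\ \frac{c_{p,\alpha\alpha}r_\beta}{r_\alpha},\ \frac{c_{p,\beta\beta}r_\alpha}{r_\beta}\right)\qquad\text{for }p=0,1.
\end{equation}

\section{Targets and Revenue}

This section states the two observations formally. The proofs are in Appendix~\ref{app:tools}.

\subsection{Without regulation, both players hit their targets.}

\begin{proposition}\label{prop:sq}
Assume \eqref{eq:H}. Then $C_0$ and $C_1$ are positive definite, the targets
\[
a=\tfrac{\delta}{2}\,C_0^{-1}r,\qquad b=\tfrac{1-\delta}{2}\,C_1^{-1}r
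\]
have positive entries, and
\begin{equation}\label{eq:sq}
\begin{aligned}
U_G&=Q_0(a)-Q_0(x-a)+\delta\,r^Ty,\\
U_D&=Q_1(b)-Q_1(y-b)+(1-\delta)\,r^Tx.
\end{aligned}
\end{equation}
The unique equilibrium outcome without regulation is $x=a$, $y=b$. In particular $\beta_0^A=a_\beta$, $\beta_1^A=a_\beta+b_\beta$ and $U_G^A>0$.
\end{proposition}

\subsection{With regulation, forced safety raises revenue.}

Define
\[
\kappa_p=r_\beta-\frac{c_{p,\alpha\beta}}{c_{p,\alpha\alpha}}\,r_\alpha,
\]
which is positive by the second bound in \eqref{eq:H}. In the next lemma, $z$ stands for a player's displacement from the target.

\begin{lemma}\label{lem:rev}
Assume \eqref{eq:H}. If no increase in $z_\alpha$ lowers $Q_p(z)$, then $r^Tz\ge\kappa_pz_\beta$.
\end{lemma}

Our theorems describe every equilibrium. A routine compactness argument shows that they are not vacuous.

\begin{remark}\label{rem:exist}
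Under \eqref{eq:H}, an equilibrium exists for every pair of floors.
\end{remark}

\section{A Worked Example}\label{sec:ex}

Take the running example of \cite{LKH}: $C_0=C_1=I_2$, $r=(1,1)$ and $\delta=\frac12$. Here $a=b=(\frac14,\frac14)$, so $\beta_0^A=\frac14$ and $\beta_1^A=\frac12$. Let $\theta_G=0$ and $\theta_D=\frac12-\epsilon$, with $0<\epsilon\le\frac12$.

Suppose $G$ picks $x_\beta=\frac14-t$, where $t\le\frac14$. By \eqref{eq:sq}, $D$ replies with $b+\max(0,t-\epsilon)e$ and earns at least $\frac18-\frac1{16}>0$. With the best choice $x_\alpha=\frac14$, the generalist's gain is
\[
U_G-U_G^A=\tfrac12\max(0,t-\epsilon)-t^2 .
\]
The maximum is the larger of $0$, at $t=0$, and $\frac1{16}-\frac\epsilon2$, at $t=\frac14$. So floors in $(\frac38,\frac12)$ backfire, and floors below $\frac38$ leave the outcome unchanged.

\section{The General Results}

\subsection{Floors just below unregulated safety backfire.}

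\begin{theorem}\label{thm:back}
Consider a quadratic-cost game satisfying \eqref{eq:H}, and let
\begin{equation}\label{eq:eps}
0<\epsilon<\min\left(\frac{a_\beta}{2},\ \sqrt{\frac{Q_1(b)}{c_{1,\beta\beta}}},\ \frac{\delta\kappa_1}{4c_{0,\beta\beta}}\right).
\end{equation}
Then the regulation $\theta_G=0$, $\theta_D=\beta_1^A-\epsilon$ backfires: every equilibrium has $\beta_1=\beta_1^A-\epsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:back}. The three bounds in \eqref{eq:eps} are positive. They ensure, in order, that $G$ can cut safety by $2\epsilon$, that $D$ still participates, and that the cut is profitable. In the example they give $0<\epsilon<\frac18$, and the constant $\frac18$ cannot be raised there.

This is Theorem~6.1 of \cite{LKH}, with an explicit interval in place of a single $\epsilon$ and with one misprint corrected. The statement there prints the floor as $\beta_0^A-\epsilon$. Its proof announces a floor arbitrarily close to $\beta_1^A$, and the one-attribute version \cite[Lemma~3.5]{LKH1} has $\beta_1^A-\epsilon$. Read literally, with the generalist's safety level $\beta_0^A$, the statement would be false: in Section~\ref{sec:ex}, no floor below $\beta_0^A=\frac14$ has any effect.

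\subsection{Mutualism holds under the same hypothesis.}

\begin{theorem}\label{thm:mut}
Consider a quadratic-cost game satisfying \eqref{eq:H}, and let
\[
0<\epsilon<\min\left(\sqrt{\frac{Q_1(b)}{c_{1,\beta\beta}}},\ \frac{\delta\kappa_1}{c_{0,\beta\beta}},\ \frac{(1-\delta)\kappa_0}{c_{1,\beta\beta}}\right).
\]
Under the regulation $\theta_G=\beta_0^A+\epsilon$, $\theta_D=\beta_1^A+2\epsilon$, every equilibrium has $U_G>U_G^A$ and $U_D>U_D^A$.
\end{theorem}

The proof, in Appendix~\ref{app:mut}, applies Lemma~\ref{lem:rev} once to each player. Each can comply at a loss of order $\epsilon^2$, and each gains order $\epsilon$ from the other's compliance.

Theorem~6.2 of \cite{LKH} assumes \eqref{eq:H} with $|c_{p,\alpha\beta}|$ on the left, and the authors suggest that the conclusion might fail when the attributes are strongly complementary. Theorem~\ref{thm:mut} shows that it does not fail anywhere in their model's range of negative cross-terms. For instance, it covers $c_{p,\alpha\alpha}=c_{p,\beta\beta}=1$, $c_{p,\alpha\beta}=-\frac34$, $r=(2,1)$, which the two-sided bound excludes.

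\section{Conclusion}

In quadratic-cost games satisfying \eqref{eq:H}, backfiring and mutualism have a common cause. A player loses little by moving slightly off target, and gains more when the other player is pushed toward safety. A weak floor on the specialist lets the generalist do the pushing by investing less. Suitable floors on both players push each for the other's benefit.

Because the backfiring proof lists no cases, it carries over to any number of attributes, provided that costs are positive definite and that revenue weights and targets are positive (Remark~\ref{rem:dim}). It does rely on linear revenue, which keeps the specialist's target independent of the generalist's choice. We do not treat nonlinear revenue, or the exact shape of the backfiring region in general.

\appendix

\section{Proving the Two Observations}\label{app:tools}

\begin{proof}[Proof of Proposition~\ref{prop:sq}]
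The model's lower bound on $c_{p,\alpha\beta}$ and the first bound in \eqref{eq:H} give $\det C_p>0$. The diagonal is non-negative, so $C_p$ is positive definite. The other two bounds say that
\[
C_p^{-1}r=\frac{1}{\det C_p}\begin{bmatrix}c_{p,\beta\beta}r_\alpha-c_{p,\alpha\beta}r_\beta\\ c_{p,\alpha\alpha}r_\beta-c_{p,\alpha\beta}r_\alpha\end{bmatrix}
\]
has positive entries. Since $\delta r=2C_0a$, we have $\delta r^Tx-Q_0(x)=Q_0(a)-Q_0(x-a)$, and likewise for $D$. This is \eqref{eq:sq}. Without regulation, $D$ therefore answers every $x$ with $b$, and $G$ picks $a$. Both earn positive utility, so neither abstains.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rev}]
The hypothesis gives $\partial Q_p/\partial z_\alpha\ge0$ at $z$, that is, $c_{p,\alpha\alpha}z_\alpha+c_{p,\alpha\beta}z_\beta\ge0$. Multiplying by $r_\alpha/c_{p,\alpha\alpha}$ gives $r^Tz-\kappa_pz_\beta\ge0$.
\end{proof}

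\begin{proof}[Proof of Remark~\ref{rem:exist}]
After $x$, the specialist's feasible set is the quadrant $\mathbb{R}^2_{\ge0}$ translated by $\max(0,\theta_D-x_\beta)e$. By \eqref{eq:sq}, its best investment $y(x)$ is the projection of $b$ onto this set in the norm $\sqrt{Q_1}$, which is unique and continuous in $x$. Let $D$ play $y(x)$ if this gives $U_D\ge0$, and abstain otherwise. The set of feasible $x$ with $U_G,U_D\ge0$ at $(x,y(x))$ is closed. It is bounded, because $Q_0(x)+Q_1(y)\le r^T(x+y)$ on it. Choices outside it give $G$ at most $0$. So we obtain an equilibrium by letting $G$ maximize over this compact set, or abstain if it is empty.
\end{proof}

\section{Proving that Weak Floors Backfire}\label{app:back}

\begin{proof}[Proof of Theorem~\ref{thm:back}]
Suppose $G$ plays $x=a-2\epsilon e$, which is non-negative by \eqref{eq:eps}. The floor then reads $y_\beta\ge b_\beta+\epsilon$. The specialist does not abstain, since by \eqref{eq:sq} the choice $b+\epsilon e$ earns at least $Q_1(b)-c_{1,\beta\beta}\epsilon^2>0$. Its reply $y$ minimizes $Q_1(y-b)$ among feasible investments, and adding performance is always feasible. Lemma~\ref{lem:rev} therefore gives $r^T(y-b)\ge\kappa_1\epsilon$. By \eqref{eq:sq} and \eqref{eq:eps},
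\[
U_G-U_G^A=\delta\,r^T(y-b)-Q_0(x-a)\ \ge\ \delta\kappa_1\epsilon-4c_{0,\beta\beta}\epsilon^2\ >\ 0 .
\]

Now take any equilibrium. Since the move above is available to $G$, we have $U_G>U_G^A>0$, so nobody abstains. The outcome $(x,y)$ has $y\ne b$, because $y=b$ would give $U_G=U_G^A-Q_0(x-a)\le U_G^A$. If the floor were slack, a small step from $y$ toward $b$ would remain feasible and would lower $Q_1(y-b)$, contradicting the optimality of $y$. Hence $\beta_1=\theta_D=\beta_1^A-\epsilon$.
\end{proof}

\begin{remark}\label{rem:dim}
Consider the same game with $d\ge1$ attributes, one of which is safety, with unit vector $e$. Suppose $C_0$ and $C_1$ are symmetric positive definite, and $r$, $a$ and $b$ have positive entries. Then Theorem~\ref{thm:back} holds with $\kappa_1$ taken to be any positive number small enough that $w=C_1^{-1}(r-\kappa_1e)$ is non-negative.
\end{remark}

\begin{proof}
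Such a number exists because $C_1^{-1}r$ has positive entries. The specialist may add any positive multiple of $w$ to its best investment $y$, so
\[
0\le w^TC_1(y-b)=r^T(y-b)-\kappa_1(y_\beta-b_\beta).
\]
This replaces Lemma~\ref{lem:rev}. The identities \eqref{eq:sq}, the existence argument and the rest of the proof above do not depend on the dimension.
\end{proof}

\section{Proving that Two Floors Benefit Both Players}\label{app:mut}

\begin{proof}[Proof of Theorem~\ref{thm:mut}]
Every feasible $x$ has $x_\beta\ge a_\beta+\epsilon$. So the reply $b+\epsilon e$ is always feasible, and it earns at least $Q_1(b)-c_{1,\beta\beta}\epsilon^2>0$. Thus $D$ never abstains. Its reply is the unique minimizer of $Q_1(y-b)$ over a closed convex set that depends on $x$ only through $x_\beta$.

\textbf{The generalist gains.} If $G$ plays $a+\epsilon e$, the floor reads $y_\beta\ge b_\beta+\epsilon$. As before, Lemma~\ref{lem:rev} gives $r^T(y-b)\ge\kappa_1\epsilon$. Hence in any equilibrium
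\[
U_G-U_G^A\ \ge\ \delta\kappa_1\epsilon-c_{0,\beta\beta}\epsilon^2\ >\ 0,
\]
and in particular $G$ does not abstain.

\textbf{The specialist gains.} Let $x$ be $G$'s equilibrium investment. Increasing $x_\alpha$ is feasible and leaves $D$'s reply unchanged, so by \eqref{eq:sq} it cannot lower $Q_0(x-a)$. Lemma~\ref{lem:rev} gives $r^T(x-a)\ge\kappa_0\epsilon$. Since $D$ could reply with $b+\epsilon e$,
\[
U_D-U_D^A\ \ge\ (1-\delta)\kappa_0\epsilon-c_{1,\beta\beta}\epsilon^2\ >\ 0 .\qedhere
\]
\end{proof}

\end{document}
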